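# Best and Worst Completion Times of Shared Loss Multicast Trees with $k$-wise Independent Link Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yadgar, Cohen and Gurewitz bounded the expected time needed to disseminate a file over a full $K$-ary tree of height $h$ with independent lossy links. Both of their bounds are linear in $h$, but the constants differ. We determine how far these bounds can be improved when the link delays keep their distribution and are only known to be $k$-wise independent. Fix $K$, the file size, the loss probability $p$ and $k\ge2$. Then the leading term of their lower bound remains valid, and its constant is optimal. Their upper bound fails: the largest expected completion time is $\frac{\log_{1/p}K}{2k}h^2+O(h\log h)$.

We also treat nonconstant delays that take finitely many values with rational probabilities. For these, the smallest expected completion time exceeds the mean delay of a single path by $\Theta\big(h^{1-1/(2\lfloor\log_2k\rfloor)}\big)$. The exponent therefore changes exactly when $k$ reaches a power of two. The proofs rest on an adaptive construction that doubles the order of independence, and on a matching multiscale lower bound.

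## I. Introduction

Software updates in a large sensor network are commonly sent along a multicast tree. Every node retransmits until its children hold the file, and the last leaf to be served determines the *completion time*.

Yadgar, Cohen and Gurewitz [1] studied this time on a full $K$-ary tree of height $h$, with independent links that lose each packet with probability $p$. Let $\mu$ be the mean delay of one link and let $\lambda=\log_{1/p}K$. To first order, their bounds on the expected completion time are $(\mu+\lambda)h$ and $\alpha h$, where $\alpha$ solves a large deviation equation. For one packet, $K=2$ and $p=0.1$, the constants are about $1.41$ and $1.79$. They close by proposing the study of correlated links.

For independent links, the theory of branching random walks shows that $\alpha$ is the true constant. The constant $\mu+\lambda$ might then look like an artifact of its proof. We show that it is the exact answer for correlated links in which any $k$ delays are independent. Such a network cannot be told apart from that of [1] by observing the delays of any fixed set of $k$ links.

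### Main contribution

Let $j=\lfloor\log_2k\rfloor$. The arity and the delay distribution are fixed, and $h\to\infty$.

- **The lower constant of [1] is optimal.** Pairwise independence already gives an expected completion time of at least $(\mu+\lambda)h-O(\log h)$. For every fixed $k\ge2$, we construct $k$-wise independent delays that attain $(\mu+\lambda)h+o(h)$. This remains possible for $k\le2^{c\sqrt{\log_2h}}$ with fixed $c<1$ (Theorem 1).
- **The upper bound of [1] fails for every fixed $k$.** The largest expected completion time is $\frac{\lambda}{2k}h^2+O(h\log h)$ (Theorem 2).
- **For bounded delays we find the exact order of the second term.** Suppose the delay is nonconstant and takes finitely many values with rational probabilities. For fixed $k\ge2$, the smallest expected completion time is $\mu h+\Theta(h^{1-1/(2j)})$ (Theorem 3). The lower bound holds for every nonconstant delay with all moments finite.

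Section II reviews related work, Section III gives the model, and Section IV collects the tools. Section V contains the construction. Section VI treats the delays of [1], and Section VII treats bounded delays. Section VIII concludes, and two proofs are deferred to the appendices.

## II. Related Work

With independent links, the arrival times form a branching random walk. Hammersley [2], Kingman [3] and Biggins [4] found the speed of its extreme particle. Addario-Berry and Reed [5] located its expectation to within $O(1)$. At the other extreme, Meilijson and Nádas [6] studied the worst case of a longest path when only the marginals are known. This is the case $k=1$.

The closest work is that of Benjamini, Gurel-Gurevich and Peled [7]. By their Theorem 19, for every $k$ and every density in $(0,1)$, a $k$-wise independent percolation on a regular tree can be made to survive almost surely, or to die out almost surely.

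We use two ideas from [7]. The first is to cut the tree into $k$-wise independent blocks and obtain $(2k+1)$-wise independence, since at most one block can contain more than $k$ of any $2k+1$ links [7, Lemma 22 and Theorem 21]. In their construction, one rare random choice puts all blocks into a favourable state. We must control the sum along every path with probability one. Our choice is therefore made for each block separately, as a function of the delays above it. The second idea is to prove a bound for all $k$-wise independent laws by exhibiting a low-order function below the quantity of interest [7, Section 3.1].

Repairing a distribution by cancelling its low-order correlations goes back at least to Alon, Goldreich and Mansour [8]. Walks with $k$-wise independent steps on a single path were studied by Benjamini, Kozma and Romik [9] and by Narayanan [10]. The "$k$-independent" percolation of Mathieu and Temmel [11] concerns finite-range dependence, which is a different notion. We know of no earlier sharp estimates for the maximum of a tree-indexed walk under $k$-wise independence with $k\ge2$.

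## III. Problem Formulation

The tree is full and $K$-ary, with $K\ge2$, height $h\ge2$ and $n=K^h$ leaves. A link is identified with its lower endpoint. We write $e\le v$ if $e$ lies on the path from the source to $v$.

Link $e$ needs $W_e$ slots to deliver the file, counted from the moment its upper endpoint holds it. The arrival times and the completion time are
$$T_v=\sum_{e\le v}W_e,\qquad M_n=\max_{v\text{ leaf}}T_v .$$
Every $W_e$ has the law of a positive random variable $W$ with mean $\mu$.

In the *standard model* of [1], the file has $M$ packets and $W=G_1+\dots+G_M$. Here the $G_i$ are independent, $0<p<1$, and $\Pr(G_i>u)=p^u$ for integers $u\ge0$. Thus $\mu=M/(1-p)$.

The delays are *$k$-wise independent* if every set of at most $k$ of them is independent. We study
$$E_k^-(h)=\inf\mathbb E[M_n],\qquad E_k^+(h)=\sup\mathbb E[M_n],$$
taken over all $k$-wise independent joint laws with the given marginal. The assumption concerns the delays. It is not an assumption about loss processes indexed by a common clock.

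Logarithms without a base are natural. Constants $C$ may change from line to line and may depend on $K$ and the law of $W$. In statements where $k$ is fixed, they may also depend on $k$.

## IV. Preliminaries

### A. Functions of low order

Throughout, $P$ denotes the product law with the prescribed marginals. A function has *order at most $k$* if it is a finite sum of integrable functions, each depending on at most $k$ coordinates. Its expectation under any $k$-wise independent law equals its expectation under $P$.

On a finite space, write $\eta\equiv_k\eta'$ if the signed measures $\eta$ and $\eta'$ give equal integrals to all functions of order at most $k$. A law $\omega$ is then $k$-wise independent exactly when $\omega\equiv_kP$. We write $\|\eta\|_1=\sum_x|\eta(x)|$.

We will also use a simple observation. If $k$-wise independent variables are transformed one at a time, each with fresh independent randomness, the results are $k$-wise independent.

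**Lemma 1.** *Let $P$ be a product law on $N\ge1$ finite coordinates, with every atom of every factor at least $1/Q$. For a signed measure $\eta$, let $\Pi_k\eta$ be the orthogonal projection in $L^2(P)$ of $d\eta/dP$ onto the functions of order at most $k$. Then*
$$\|\Pi_k\eta\|_\infty\le(NQ)^k\|\eta\|_1 .$$
*Moreover, $(\Pi_k\eta)\,\omega\equiv_k\eta$ for every $2k$-wise independent law $\omega$.*

*Proof.* For each coordinate, choose a real orthonormal basis containing the constant $1$. Let $\chi$ range over products of these basis functions, and let $|\chi|$ count the nonconstant factors. Then
$$\Pi_k\eta=\sum_{|\chi|\le k}\eta(\chi)\,\chi ,\qquad\text{where }\eta(\chi)=\int\chi\,d\eta .$$
The functions with $|\chi|\le k$ remain orthonormal under $\omega$, which gives the second claim. For every $x$,
$$\sum_{|\chi|\le k}\chi(x)^2=\sum_{|S|\le k}\ \prod_{e\in S}\Big(\frac1{P_e(x_e)}-1\Big)\le(1+N(Q-1))^k\le(NQ)^k .$$
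By Cauchy–Schwarz, $\big|\sum_{|\chi|\le k}\chi(x)\chi(y)\big|\le(NQ)^k$ for all $x,y$. This gives the first claim. ∎

### B. Standard inequalities

For arbitrary random variables $Z_i$ and $t>0$, Jensen's inequality gives
$$\mathbb E\max_iZ_i\le t^{-1}\log\sum_i\mathbb Ee^{tZ_i}.\tag{1}$$
In the standard model we apply this with $t=\theta:=(1-1/h)\log(1/p)$. Since $1-pe^\theta=1-p^{1/h}\ge(1-p)/h$,
$$\mathbb Ee^{\theta W}=\Big(\frac{(1-p)e^\theta}{1-pe^\theta}\Big)^M\le\Big(\frac hp\Big)^M,\qquad \frac{\log K}{\theta}\le\lambda\Big(1+\frac2h\Big).\tag{2}$$

Finally, let $q\ge2$ and let the $Z_i$ be martingale differences, for instance independent centred variables. Burkholder's inequality [12], followed by Minkowski's, gives
$$\Big\|\sum_iZ_i\Big\|_q\le C_q\Big(\sum_i\|Z_i\|_q^2\Big)^{1/2}.\tag{3}$$

## V. A New Construction of $k$-wise Independent Labellings

In this section each link carries a label $U_e$ that is uniform on $\mathbb Z_Q$, where $Q\ge2$. Fix a function $\phi:\mathbb Z_Q\to[-1,1]$ with mean zero, and put $S_v=\sum_{e\le v}\phi(U_e)$.

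Let $\Delta_k(h)\ge0$ be the least $\Delta$ such that some $k$-wise independent labelling of the tree of height $h$ satisfies $S_v\le\Delta$ at all leaves with probability one. Taking $U_e=Z+\operatorname{depth}(e)$, with a single uniform $Z$, shows that
$$\Delta_1(Q)=0.\tag{4}$$

We will raise the order of independence step by step. A path is left almost independent until its sum becomes large. From then on it receives blocks drawn from the previous construction. Large sums are so rare that this intervention can be hidden.

Cut a tree of height $mr$ into $m$ layers of *blocks* of height $r$. For a vertex $v$ of depth $0,r,\dots,(m-1)r$, the block with root $v$ consists of the links in the $r$ levels below $v$. The *history* of $v$ consists of all labels in the blocks crossed by the path from the source to $v$.

Let $\nu$ be a $k$-wise independent law on a block. For $0<\varepsilon\le(2K^rQ)^{-(2k+1)}$, define
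$$\nu'=\frac{1-\varepsilon\,\Pi_{2k+1}\nu}{1-\varepsilon}\,P.\tag{5}$$
A block has at most $2K^r$ links. By Lemma 1, $\nu'$ is therefore a probability measure, and
$$\varepsilon\nu+(1-\varepsilon)\nu'\equiv_{2k+1}P.\tag{6}$$
In particular, $\nu'$ is $k$-wise independent.

**Lemma 2.** *Generate the labels layer by layer. Given the earlier layers, let the blocks of a layer be independent, and let the block with root $v$ have law $g_v\nu+(1-g_v)\nu'$. Here $g_v\in[0,1]$ is a function of the history of $v$. Suppose that, for every block root $v$,*
$$\mathbb E[(g_v-\varepsilon)f]=0\quad\text{for all functions }f\text{ of the history of order at most }k.\tag{7}$$
*Then the labelling is $(2k+1)$-wise independent.*

*Proof.* Let $\chi$ be a product basis function with $1\le|\chi|\le2k+1$. We must show that $\mathbb E\chi=0$. Call a block *active* if $\chi$ has a nonconstant factor in it. Call an active block *terminal* if no block descending from it is active.

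The joint law is a product of conditional laws, one for each block given its history. Suppose some terminal block contains at most $k$ nonconstant factors. Sum first over the labels of its descendant blocks and then over its own. The result is zero, because $\nu$ and $\nu'$ are both $k$-wise independent.

Otherwise there is exactly one terminal block, say with root $v$, and it contains at least $k+1$ nonconstant factors. All other active blocks are its ancestors. So $\chi=\chi_0\chi_1$, where $\chi_1$ depends on this block and $\chi_0$ is a function of the history of order at most $k$. By (6), the conditional mean of $\chi_1$ is
$$g_v\nu(\chi_1)+(1-g_v)\nu'(\chi_1)=(g_v-\varepsilon)\big(\nu(\chi_1)-\nu'(\chi_1)\big).$$
Hence $\mathbb E\chi=0$ by (7). ∎

The next lemma shows that (7) can be met while forcing $g_v=1$ on every path with a large sum.

**Lemma 3.** *Let $k,m,r\ge1$, $D=(2mK^rQ)^{2k+1}$ and $\tau=\sqrt{2mr\,(5+\log(mD^2))}$. Then*
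$$\Delta_{2k+1}(mr)\le m\Delta_k(r)+r+\tau .$$

*Proof.* Let $\nu$ attain $\Delta_k(r)$. Put $\varepsilon=1/(mD)$ and define $\nu'$ by (5). For a block root $v$, let $A_v$ be the event that $S_w>\tau$ at some block root $w$ on the path to $v$, including $v$ itself.

We construct, layer by layer, functions $g_v$ that satisfy (7) and
$$g_v=1\ \text{ on }A_v,\qquad 0\le g_v\le2\varepsilon\ \text{ off }A_v.\tag{8}$$
At the source, take $g_v=\varepsilon$. Now let $v$ belong to a later layer, and let $\omega$ be the law of its history. By Lemma 2, applied to the layers already built, $\omega$ is $(2k+1)$-wise independent.

*The event $A_v$ is rare.* Let $w,w'$ be consecutive block roots on the path to $v$, and let $0\le t\le1$. Off $A_w$, (5), (8) and Hoeffding's lemma give
$$\mathbb E\big[e^{t(S_{w'}-S_w)}\mid\text{history of }w\big]\le2\varepsilon e^r+\frac{1+\varepsilon D}{1-\varepsilon}\,e^{t^2r/2}\le\Big(1+\frac5m\Big)e^{t^2r/2}.$$
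The last step uses $e^r\le D$ and $(1-\varepsilon)^{-1}\le1+1/m$.

Stop the sums at the first block root where they exceed $\tau$. Markov's inequality gives
$$\omega(A_v)\le\exp(5+t^2mr/2-t\tau).$$
If $\tau\le mr$, take $t=\tau/(mr)$. If $\tau>mr$, the event $A_v$ is empty. In both cases,
$$\omega(A_v)\le\frac1{mD^2}=\frac\varepsilon D.\tag{9}$$

*Hiding $A_v$.* On functions $f$ of the history with values in $[0,2\varepsilon]$, consider the map
$$f\longmapsto\varepsilon-\Pi_k\eta_f,\qquad\text{where }\eta_f=\mathbf 1_{A_v}(1-f)\,\omega .$$
The history has at most $2mK^r$ labels. By Lemma 1 and (9), the map preserves this set of functions and is $\varepsilon$-Lipschitz in the supremum norm. Let $f$ be its fixed point, and put
$$g_v=f+\mathbf 1_{A_v}(1-f).$$
Then (8) holds. Since $\omega$ is $2k$-wise independent, Lemma 1 gives
$$(g_v-\varepsilon)\,\omega=\eta_f-(\Pi_k\eta_f)\,\omega\equiv_k0 .$$
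This is (7), so the construction continues.

The final labelling is $(2k+1)$-wise independent by Lemma 2. Consider any path to a leaf. If no block root on it has a sum above $\tau$, the sum at the leaf is at most $\tau+r$. Otherwise, the first such root has a sum of at most $\tau+r$. Every block from that root onward is drawn from $\nu$ and adds at most $\Delta_k(r)$. ∎

If $Q\le r$ and $m\le r^2$, then $5+\log(mD^2)\le Ckr$, where $C$ depends only on $K$. In that range, Lemma 3 gives
$$\frac{\Delta_{2k+1}(mr)}{mr}\le\frac{\Delta_k(r)}r+C\sqrt{\frac km}.\tag{10}$$
For fixed $Q$ and large $m$, the first step lies outside this range. We handle it by symmetry.

**Lemma 4.** *For all $m\ge1$, $\Delta_3(Qm)\le C\sqrt m$, where $C$ depends only on $K$ and $Q$.*

*Proof.* Use Lemma 2 with $k=1$, $r=Q$, $\varepsilon=(2K^QQ)^{-3}$, and the law $\nu$ that gave (4). Call a law or function *invariant* if it is unchanged when the same constant is added to all labels. The law $\nu$ is invariant. So is $\nu'$, because these shifts commute with $\Pi_3$.

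Put $\tau=Q\sqrt{m/\varepsilon}$ and define the invariant event
$$A_v=\Big\{\max_{z\in\mathbb Z_Q}\sum_{e\le v}\phi(U_e+z)>\tau\Big\}.$$
By induction on the layers, the history of $v$ has an invariant, $3$-wise independent law. Chebyshev's inequality gives $\Pr(A_v)\le Q\cdot mQ/\tau^2=\varepsilon$.

Let $g_v=1$ on $A_v$. Off $A_v$, let $g_v$ be the constant in $[0,1]$ that makes $\mathbb Eg_v=\varepsilon$. Then $g_v$ is invariant, so $\mathbb E[g_vf(U_e+z)]$ does not depend on $z$ for any label $U_e$ of the history. Averaging over $z$ gives (7). Invariance also passes to the next layer.

A block whose root has $S_v>\tau$ adds zero to every path through it. Any other block adds at most $Q$. Hence all leaf sums are at most $\tau+Q$. ∎

**Proposition 1.** *Let $k\ge2$ and $j=\lfloor\log_2k\rfloor$.*

*(a) $\Delta_k(Q^{2j+1})\le C\,2^{j/2}Q^{2j}$, where $C$ depends only on $K$.*

*(b) For all $m\ge1$, $\Delta_k(Qm^j)\le Cm^{j-1/2}$, where $C$ depends only on $K$, $Q$ and $j$.*

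*Proof.* Put $k_i=2^{i+1}-1$. Then $k_{i+1}=2k_i+1$ and $k\le k_j$.

For (a), start from (4). Apply (10) with independence order $k_i$, $m=Q^2$ and $r=Q^{2i+1}$, for $i=0,\dots,j-1$. The added terms sum to at most $C2^{j/2}/Q$.

For (b), start from Lemma 4. Apply (10) with independence order $k_i$ and $r=Qm^i$, for $i=1,\dots,j-1$. ∎

## VI. Asymptotic Analysis of the Completion Time

This section concerns the standard model.

### A. Lower bound

As in [1], we select a leaf by looking only at the bottom of the tree.

**Lemma 5.** *For pairwise independent delays, $\mathbb E[M_n]\ge(\mu+\lambda)h-C\log h$.*

*Proof.* Let $u=\lfloor\lambda h-4\log_{1/p}h\rfloor$, so that $np^u\ge h^4$. If $u<0$, the trivial bound $\mathbb E[M_n]\ge\mu h$ suffices.

Otherwise put $\xi(W)=\Pr(G_1>u\mid W)$. Then $\mathbb E\xi=p^u$ and $\mathbb E\xi^2\le p^u$. By memorylessness, $\mathbb E[W\xi(W)]=p^u(\mu+u)$. Define
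$$Z=\frac1{np^u}\sum_{v\text{ leaf}}\xi(W_v).$$
Pairwise independence gives $\|Z-1\|_2\le h^{-2}$ and
$$\mathbb E[M_nZ]\ge\frac1{np^u}\sum_{v\text{ leaf}}\mathbb E[T_v\,\xi(W_v)]=\mu h+u .$$

Since $W$ has an exponential tail, a union bound shows that the largest delay in each level has $L^2$ norm at most $Ch$. Hence $\|M_n\|_2\le Ch^2$. By Cauchy–Schwarz, $\mathbb E[M_n]\ge\mathbb E[M_nZ]-C$. ∎

### B. A matching example

**Theorem 1.** *In the standard model there is a constant $C=C(K,M,p)$ such that, for all $h,k\ge2$ and $j=\lfloor\log_2k\rfloor$,*
$$-C\log h\ \le\ E_k^-(h)-(\mu+\lambda)h\ \le\ C\sqrt k\;h^{1-\frac1{2j+1}}\log h .$$
*In particular, $E_k^-(h)=(\mu+\lambda)h+o(h)$ if $2\le k\le2^{c\sqrt{\log_2h}}$ for a fixed $c<1$.*

*Proof.* The lower bound is Lemma 5. For the upper bound, let $Q=\lceil h^{1/(2j+1)}\rceil$ and $H=Q^{2j+1}\ge h$.

If $Q\le2j+1$, then $\sqrt k\,h^{1-1/(2j+1)}\ge2^{j/2}h/(2j+1)\ge h/3$. Independent delays then suffice, since they have $\mathbb E[M_n]\le Ch$ by (1) with $t=\frac12\log(1/p)$. So assume $Q>2j+1$, in which case
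$$\frac Hh\le\Big(1+\frac1{Q-1}\Big)^{2j+1}\le\min\Big\{e,\ 1+\frac{Cj}Q\Big\}.\tag{11}$$

Let $w$ be the quantile function of $W$. On the tree of height $H$, set
$$W_e=w\Big(\frac{U_e+V_e}Q\Big).$$
The labels $U_e\in\{0,\dots,Q-1\}$ will be chosen below. The $V_e$ are uniform on $(0,1)$, and independent of each other and of the labels.

Define
$$\psi(u)=\theta^{-1}\log\mathbb E[e^{\theta W_e}\mid U_e=u].$$
By (2), $0\le\psi\le b$, where $b=\theta^{-1}\log(Q(h/p)^M)\le C\log h$. For $u\le Q-2$, monotonicity of $w$ gives $\psi(u)\le\mathbb E[W_e\mid U_e=u+1]$. So the average $\bar\psi$ of $\psi$ is at most $\mu+b/Q$.

Choose the labels by Proposition 1(a), with $\phi=(\psi-\bar\psi)/b$. The delays are then $k$-wise independent and have the right marginal. Given the labels they are independent, so every leaf $v$ satisfies
$$\theta^{-1}\log\mathbb E[e^{\theta T_v}\mid U]=\sum_{e\le v}\psi(U_e)\le H\bar\psi+Cb\,2^{j/2}H/Q .$$
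By (1) and (2),
$$\mathbb E\max_vT_v\le(\mu+\lambda)H+C\,2^{j/2}(H/Q)\log h .$$
Keeping only the first $h$ levels cannot increase the completion time. The upper bound now follows from (11).

For the last assertion, put $L=\log_2h$. The binary logarithm of $\sqrt k\,h^{-1/(2j+1)}\log h$ is at most
$$\frac c2\sqrt L-\frac L{2c\sqrt L+1}+O(\log L),$$
which tends to $-\infty$ when $c<1$. ∎

### C. The largest completion time

We now hide one very slow path in the tree. Fix $k\ge1$ and put
$$u_\ell=\Big\lfloor\frac{\lambda\ell-(2k+6)\log_{1/p}h}k\Big\rfloor,\qquad J=\{1\le\ell\le h:u_\ell\ge1\},\qquad\beta_\ell=p^{u_\ell}.$$

**Lemma 6.** *For large $h$, the links at the levels $\ell\in J$ can be given $k$-wise independent indicators $I_e$, with $\Pr(I_e=1)=\beta_\ell$, that have the following property. With probability at least $1-2/h$, all indicators on some path from the source to a leaf equal $1$.*

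*Proof.* See Appendix A.

**Theorem 2.** *In the standard model, for every fixed $k\ge1$,*
$$E_k^+(h)=\frac\lambda{2k}h^2+O(h\log h).$$

*Proof.* For the upper bound, divide the levels into $\lceil h/k\rceil$ consecutive groups of $k$, the last possibly shorter. At most $K^{ik}$ path segments cross the $i$-th group. The delay of each is a sum of at most $k$ independent terms. By (1) and (2), the largest of these sums has mean at most $\lambda ik+O(\log h)$. Summing over $i$ gives the bound.

For the lower bound, take the indicators of Lemma 6. For $e$ at a level $\ell\in J$, draw $W_e$ from the law of $W$ conditioned on $\mathbf 1\{G_1>u_\ell\}=I_e$. Draw the remaining delays independently. The delays are $k$-wise independent with the right marginal, and $I_e=1$ implies $W_e>u_\ell$. Therefore
$$\mathbb E[M_n]\ge\Big(1-\frac2h\Big)\sum_{\ell\in J}u_\ell\ge\frac\lambda{2k}h^2-O(h\log h).\qquad∎$$

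### D. Summary

Consider one packet on a binary tree with $p=0.1$. Independent links give an expected completion time of about $1.79\log_2n$. For any fixed $k\ge2$, the extremes over $k$-wise independent delays are, to first order,
$$1.41\log_2n\qquad\text{and}\qquad\frac{0.15}k(\log_2n)^2 .$$

## VII. Completion Time with Bounded Delays

The term $\lambda h$ in Theorem 1 comes from the exponential tail of a single delay. It disappears when delays are bounded, and we now show that the construction of Section V is then optimal. An example is a retry limit: a link makes at most $B-1\ge1$ ordinary attempts and then uses a transmission that cannot fail, so $W=\min(G_1,B)$.

For the lower bound, assume only that $W$ has variance $\sigma^2>0$ and all moments finite. Put $X_e=(W_e-\mu)/\sigma$. For a vertex $v$, let $Y_v$ be the average of $\sum_{e\le z}X_e$ over the leaves $z$ of the subtree rooted at $v$.

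Write $\langle\cdot\rangle_{u,r}$ for the average over the $K^r$ vertices that lie $r$ levels below $u$. For every realization of the delays,
$$\langle Y_v\rangle_{u,r}=Y_u.\tag{12}$$
Define
$$\Psi_{r,s}(u)=\max\Big\{\big\langle\rho(v)(Y_v-Y_u)\big\rangle_{u,r}\ :\ 0\le\rho\le2^s,\ \langle\rho\rangle_{u,r}=1\Big\}.$$
This is the largest mean gain of a random descent of $r$ levels whose density, relative to the uniform descent, is at most $2^s$.

We bound $\Psi$ from below by functions of low order. In the next lemma and its proof, expectations and norms refer to the product law $P$.

**Lemma 7.** *For every $j\ge1$ there are constants $c_j>0$, $m_j$ and $C_{j,q}$, independent of $h$, with the following property. Let $m\ge m_j$ be an integer and put*
$$r=(2j-1)m^j,\qquad s=m^{j-1},\qquad\gamma=c_jm^{j-1/2}.$$
*For every vertex $u$ with at least $r$ levels below it, there is a polynomial $f_u$ in the variables $X_e$ below $u$, of order at most $2^j$, such that*
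$$f_u\le\Psi_{r,s}(u)\ \text{ everywhere},\qquad\mathbb Ef_u=\gamma,\qquad\|f_u\|_q\le C_{j,q}\,\gamma\quad(1\le q<\infty).$$

*Proof.* The case $j=1$ is proved in Appendix B. Assume the claim for $j$, and let $d=2ms$. The parameters for $j+1$ are
$$r'=(2j+1)m^{j+1}=m(d+r),\qquad s'=ms .$$

For a vertex $v$ with at least $d+r$ levels below it, put
$$\delta_v=\langle f_u-\gamma\rangle_{v,d}.$$
The $K^d$ terms of this average depend on disjoint subtrees, so they are independent under $P$. By (3),
$$\|\delta_v^2\|_q\le C_q\gamma^2K^{-d}\le C_q\gamma^2\,2^{-2ms}.\tag{13}$$

Let $w$ have at least $r'$ levels below it. Fix the delays and descend from $w$ in $m$ stages. A stage that starts at $v$ first moves $d$ levels down uniformly, to a vertex $u$. It then moves $r$ further levels, using a density that attains $\Psi_{r,s}(u)$. By (12), the mean gain in $Y$ during this stage is
$$\langle\Psi_{r,s}(u)\rangle_{v,d}\ge\gamma+\delta_v\ge\frac34\gamma-\frac{\delta_v^2}\gamma .$$
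The last step is the inequality $(\delta_v+\gamma/2)^2\ge0$.

After any number of stages, the current vertex has density at most $2^{ms}$ relative to the uniform descent. Hence
$$\Psi_{r',s'}(w)\ \ge\ F_w:=\frac34m\gamma-\frac{2^{ms}}\gamma\sum_{i=0}^{m-1}\langle\delta_v^2\rangle_{w,\,i(d+r)} .$$
The polynomial $F_w$ has order at most $2^{j+1}$. By (13), the subtracted term has $L^q$ norm at most $C_q\,m\gamma\,2^{-ms}$. For large $m$ we therefore have $\mathbb EF_w\ge m\gamma/2$ and $\|F_w\|_q\le C_qm\gamma$.

Take $f_w=F_w-\mathbb EF_w+m\gamma/2$ and $c_{j+1}=c_j/2$. ∎

**Theorem 3.** *Fix $k\ge2$ and let $j=\lfloor\log_2k\rfloor$. Suppose that $W$ is nonconstant and takes finitely many values, with rational probabilities. Then, as $h\to\infty$,*
$$E_k^-(h)=\mu h+\Theta\big(h^{1-\frac1{2j}}\big).$$
*The lower bound holds for every nonconstant $W$ with all moments finite. The upper bound is attained by a law under which $M_n\le\mu h+Ch^{1-1/(2j)}$ with probability one.*

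*Proof.* For the lower bound, apply Lemma 7 at the source $o$, with $m=\lfloor(h/(2j-1))^{1/j}\rfloor$. Every $Y_v$ is at most $(M_n-\mu h)/\sigma$, so
$$\frac{M_n-\mu h}\sigma\ge Y_o+\Psi_{r,s}(o)\ge Y_o+f_o .$$
The right-hand side has order at most $2^j\le k$. Under every $k$-wise independent law, its mean is therefore $c_jm^{j-1/2}$, which is of order $h^{1-1/(2j)}$.

For the upper bound, let $Q$ be a common denominator of the probabilities. Write $W=w(U)$ with $U$ uniform on $\mathbb Z_Q$, and take $\phi=(w-\mu)/\max|w-\mu|$. Let $m=\lceil(h/Q)^{1/j}\rceil$ and $H=Qm^j$, so that $h\le H\le h+O(m^{j-1})$.

Proposition 1(b) gives $k$-wise independent delays on the tree of height $H$ with all arrival times at most $\mu H+Cm^{j-1/2}$. Restrict them to the first $h$ levels. ∎

Theorem 3 covers the retry limit with rational $p$. After adding a constant to the steps, it also covers the tree-indexed walk with fair $\pm1$ steps. The first orders of growth are as follows.

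| $k$ | 2–3 | 4–7 | 8–15 | 16–31 |
|---|---|---|---|---|
| Order of $E_k^-(h)-\mu h$ | $h^{1/2}$ | $h^{3/4}$ | $h^{5/6}$ | $h^{7/8}$ |

## VIII. Conclusion

For every fixed $k\ge2$, the constant in the lower bound of [1] is the best one valid for all $k$-wise independent link delays, and no upper bound linear in the height holds. For nonconstant, finitely supported delays with rational probabilities, we found the order of the unavoidable excess over a single path. Its exponent increases exactly at the powers of two.

Several questions remain. We have not determined the second-order term in Theorem 1, or how fast $k$ must grow before the constant $\mu+\lambda$ can be improved. We also do not know whether the upper bound in Theorem 3 needs the rationality assumption.

## Appendix A. Proof of Lemma 6

Let $P$ be the product law of the indicators. Let $\nu$ be obtained from $P$ by choosing a uniform leaf and setting all indicators on its path to $1$. We will make $\nu$ exactly $k$-wise independent by mixing in a measure of small mass.

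There are at most $2n$ indicators, and every atom of each is at least $(1-p)/n$. So Lemma 1 holds with the constant $D=(2n^2/(1-p))^k=e^{O(h)}$.

For a leaf $v$, let $v_\ell$ be the link at level $\ell$ on its path. For $\Lambda\subseteq J$, put
$$N_\Lambda=\frac1n\sum_{v\text{ leaf}}\ \prod_{\ell\in\Lambda}\frac{I_{v_\ell}}{\beta_\ell}.$$
Then $N_\emptyset=1$ and $d\nu/dP=N_J$. Expanding in the centred variables $I_{v_\ell}/\beta_\ell-1$ gives $\Pi_k\nu=1+L$, where
$$L=\sum_{\substack{\Lambda\subseteq J\\1\le|\Lambda|\le k}}\ \sum_{\Lambda'\subseteq\Lambda}(-1)^{|\Lambda\setminus\Lambda'|}\,(N_{\Lambda'}-1).\tag{14}$$

We show that $L$ is small outside a very rare event. Let $1\le|\Lambda|\le k$, $\ell=\max\Lambda$ and $\Lambda^-=\Lambda\setminus\{\ell\}$. The $\beta_i$ are nonincreasing and at most $1$ on $J$, so
$$a_\Lambda:=K^\ell\prod_{i\in\Lambda}\beta_i\ge K^\ell\beta_\ell^k\ge h^{2k+6}.$$
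Given the levels above $\ell$, the count $a_\Lambda N_\Lambda$ is binomial under $P$, with mean $a_\Lambda N_{\Lambda^-}$. With $\delta=h^{-k-2}$, Bernstein's inequality gives
$$P\big(N_{\Lambda^-}\le2,\ |N_\Lambda-N_{\Lambda^-}|>\delta\big)\le2e^{-\delta^2a_\Lambda/5}\le2e^{-h^2/5}.$$

Let $B$ be the union of these events over $\Lambda$. Then $P(B)\le2(h+1)^ke^{-h^2/5}$. Off $B$, for large $h$, induction on $|\Lambda|$ gives $|N_\Lambda-1|\le|\Lambda|\delta$ whenever $|\Lambda|\le k$. By (14), off $B$,
$$|L|\le(h+1)^k2^kk\delta\le1/h .$$
Everywhere, $|L|\le D+1$ by Lemma 1.

Now put
$$G=L\mathbf 1_{B^c}+\Pi_k(L\mathbf 1_BP).$$
By Lemma 1, $GP\equiv_kLP\equiv_k\nu-P$. For large $h$, we also have $|G|\le1/h+D(D+1)P(B)\le2/h$. Hence
$$\omega=\frac{\nu+(2/h-G)P}{1+2/h}$$
is nonnegative and satisfies $\omega\equiv_kP$. It is thus a $k$-wise independent law. Since $\omega\ge(1-2/h)\nu$, it has the required property. ∎

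## Appendix B. Proof of Lemma 7 for $j=1$

Here $r=m$ and $s=1$. Write $\langle\cdot\rangle=\langle\cdot\rangle_{u,m}$ and $y_v=Y_v-Y_u$, so that $\langle y\rangle=0$. The density $\rho=1+\mathbf 1_{y>0}-\langle\mathbf 1_{y>0}\rangle$ lies in $[0,2]$. For every $a>0$, the inequality $|y|\ge y^2/a-y^4/a^3$ then gives
$$\Psi_{m,1}(u)\ge\frac12\langle|y|\rangle\ge\frac12\Big(\frac{\langle y^2\rangle}a-\frac{\langle y^4\rangle}{a^3}\Big).\tag{15}$$
The quadratic term has order $2$. We estimate it first, and then bound the quartic term by a function of order $2$.

*The quadratic term.* For a link $e$ below $u$, let $a_e$ be the fraction of the leaves under $v$ whose path uses $e$. Let $b_e$ be the corresponding fraction for $u$. Then $y_v=\sum_e(a_e-b_e)X_e$.

We have $\sum a_e^2\le m+1$ and $\sum b_e^2\le1$. Also, $a_e-b_e\ge1/2$ on the $m$ links from $u$ to $v$. Together with (3), this gives
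$$\mathbb E\langle y^2\rangle\ge m/4,\qquad\|\langle y^2\rangle\|_q\le C_qm.\tag{16}$$

*The quartic term.* For a vertex $w$ below $u$, put
$$R_w=\sum_{t\ge0}\langle X\rangle_{w,t}.$$
The sum stops at the leaves, and its first term is $X_w$. If $w'$ is the parent of $w$, then $Y_w-Y_{w'}$ equals $R_w$ minus the average of $R$ over the children of $w'$.

Fix the delays. By (12), $Y$ is a martingale along a uniform descent from $u$. Apply (3) to this martingale with $q=4$, and then Cauchy–Schwarz. This gives the pointwise bound
$$\langle y^4\rangle\le Cm\sum_{i=1}^m\langle R_w^4\rangle_{u,i}.\tag{17}$$

Next use Hölder's inequality, the bound $x^4\le K^{t/2}x^2+K^{-t/2}x^6$, and Jensen's inequality:
$$R_w^4\le C\sum_{t\ge0}K^{t/4}\langle X\rangle_{w,t}^4\le C\sum_{t\ge0}\Big(K^{3t/4}\langle X\rangle_{w,t}^2+K^{-t/4}\langle X^6\rangle_{w,t}\Big).$$
The right-hand side has order $2$. By (3), $\|\langle X\rangle_{w,t}^2\|_q\le C_qK^{-t}$, so its $L^q$ norm is at most $C_q$. Substituting into (17) gives a polynomial $B_u$ of order $2$ in the variables below $u$, with
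$$\langle y^4\rangle\le B_u,\qquad\|B_u\|_q\le C_qm^2.\tag{18}$$

Choose a constant $A$ with $\mathbb EB_u\le A^2m^2/8$, and take $a=A\sqrt m$. By (15), (16) and (18), the polynomial
$$F_u=\frac12\Big(\frac{\langle y^2\rangle}a-\frac{B_u}{a^3}\Big)$$
has order $2$ and satisfies
$$F_u\le\Psi_{m,1}(u),\qquad\mathbb EF_u\ge\frac{\sqrt m}{16A},\qquad\|F_u\|_q\le C_q\sqrt m .$$
Take $c_1=1/(16A)$ and $f_u=F_u-\mathbb EF_u+c_1\sqrt m$. ∎
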